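\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\lc}{\operatorname{lc}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\varepsilon}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Sharp Log-Concavity Estimates for Wasserstein--Fisher--Rao Gradient Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much log-concavity is retained by the Wasserstein--Fisher--Rao (WFR) gradient flow of the Kullback--Leibler divergence. Crucinio and Pathiraja proved that this flow preserves strong log-concavity under additional curvature conditions, and asked whether these can be relaxed. We extend their bound to curvature parameters of either sign, improve its constant, and prove that the resulting bound is optimal at every time in every dimension $d\ge2$. This gives the exact threshold for preservation. We then remove the additional conditions. For every smooth $\alpha$-strongly log-concave target, and from initial laws that need not be log-concave, the flow is $(\alpha-\eps)$-strongly log-concave on a ball of radius of order $\eps e^{(1+2\alpha)t}$, after a time logarithmic in the dimension. A logistic example shows that this growth of the radius is optimal. In dimension one, under a condition on large scales only, the global log-concavity constant converges exponentially fast to that of the target.
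\end{abstract}

\section{Introduction}

Sampling from a density $\pi\propto e^{-V_\pi}$ on $\R^d$ with an unknown normalising constant is a basic problem of Bayesian computation. Many algorithms for it discretise a gradient flow of the Kullback--Leibler (KL) divergence to $\pi$. The Wasserstein (W) geometry leads to Langevin dynamics \cite{JKO}, and the Fisher--Rao (FR) geometry to birth--death dynamics. The Wasserstein--Fisher--Rao (WFR) geometry \cite{LMS} runs both mechanisms together. The speed of the resulting flow $(\mu_t)$ has been studied in \cite{LLN,LSW,DP}.

Less is known about the shape of $\mu_t$. Strong log-concavity is of particular interest, since it gives concentration and a log-Sobolev inequality for $\mu_t$ itself. The heat flow preserves log-concavity \cite{BL}, but a Langevin semigroup preserves it for all data only if the potential is quadratic \cite{Kol}. Crucinio and Pathiraja \cite[Theorem 1]{CP} showed that the WFR flow stays strongly log-concave for a class of non-Gaussian targets. Besides smoothness and strong log-concavity, they assume that the initial law is concentrated enough and that a Schr\"odinger potential built from $V_\pi$ is convex enough. They ask whether these conditions can be weakened. They also observe that their constant need not converge to the constant $\alpha_\pi$ of the target.

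We address both points.
\begin{itemize}
\item We find the exact worst-case log-concavity constant (Section~\ref{sec:pres}). Theorem~\ref{thm:pres} contains the theorem of \cite{CP}, has a strictly larger constant for every non-Gaussian target, and has a weak form that covers multimodal targets. Theorem~\ref{thm:sharp} shows that the constant is optimal at all times when $d\ge2$. Below an explicit threshold, the Hessian of $-\log\mu_t$ can be unbounded below at all large times, even for a nearly Gaussian target and a Gaussian initial law.
\item We drop the additional conditions (Section~\ref{sec:conv}). For every smooth strongly log-concave target, Theorem~\ref{thm:hess} recovers the constant $\alpha_\pi-\eps$ on a ball of radius of order $\eps e^{(1+2\alpha_\pi)t}$. The mass outside this ball is doubly exponentially small. Proposition~\ref{prop:logistic} shows that the radius cannot grow faster.
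\item In dimension one we prove that the global constant converges to that of the target, with error $O(e^{-(1+\alpha_\pi)t})$, under hypotheses weaker than those of \cite{CP} (Theorem~\ref{thm:1d}). The same statement is false in every higher dimension.
\end{itemize}

Apart from \cite{CP}, the closest work is that of Chaintron, Conforti and Eichinger \cite{CCE}. Building on \cite{Con24}, they propagate weak log-concavity along linear parabolic flows, including the W flow, by stochastic control and coupling. Theorem~\ref{thm:pres}(i) is a WFR counterpart of their Theorem 2.2 for affine profiles. Their equation lacks the zeroth-order term that the FR part produces. Time-uniform Hessian bounds for Hamilton--Jacobi equations with globally Lipschitz solutions appear in \cite{Con23,MRW}. In our setting $\log(\mu_t/\pi)$ grows quadratically, and a global Hessian bound can fail. On compact domains, the oscillation of $\log(\mu_t/\pi)$ along the WFR flow is bounded in \cite{MM}.

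\medskip
\textbf{Notation}
We write $\|\cdot\|$ for the operator norm and $u_-=\max(-u,0)$. A function $f$ is \emph{$c$-convex}, for $c\in\R$, if $f-\frac c2|\cdot|^2$ is convex. The log-concavity constant of a positive $C^2$ density $\mu$ is
\[
\lc(\mu):=\inf_x\lambda_{\min}\big(-\nabla^2\log\mu(x)\big)\in[-\infty,\infty).
\]
For $P\ge0$, a continuous function $f$ is \emph{$(c,P)$-convex} if $\tilde f=f-\frac c2|\cdot|^2$ satisfies
\begin{equation}\label{eq:weak}
\tilde f(x-hv)+\tilde f(y+hv)\le\tilde f(x)+\tilde f(y)+Ph,\qquad x\ne y,\quad v=\frac{x-y}{|x-y|},\quad 0\le h\le|x-y|.
\end{equation}
For $f\in C^1$ this is equivalent to $(\nabla f(x)-\nabla f(y))\cdot v\ge c|x-y|-P$, a case of the weak convexity used in \cite{Con24,CCE}. For $P=0$ it is $c$-convexity. The sum of a $c$-convex function and an $\ell$-Lipschitz function is $(c,2\ell)$-convex.

\section{Wasserstein--Fisher--Rao Gradient Flow}

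The WFR gradient flow of $\KL(\cdot\|\pi)$ started from $\mu_0\propto e^{-V_0}$ is \cite{LLN}
\begin{equation}\label{eq:wfr}
\partial_t\mu_t=\nabla\cdot\Big(\mu_t\nabla\log\frac{\mu_t}\pi\Big)-\mu_t\Big(\log\frac{\mu_t}\pi-\KL(\mu_t\|\pi)\Big).
\end{equation}
The following assumption is in force throughout. It requires no convexity.

\begin{assumption}\label{ass:basic}
The potentials $V_\pi$ and $V_0$ are $C^2$, with $\|\nabla^2V_\pi\|\le L_\pi$ and $\|\nabla^2V_0\|\le L_0$. Both are bounded below by $|x|^2/k-k$ for some $k>0$.
\end{assumption}

The argument of \cite{CP} alternates W and FR steps. We work with the potential of $\mu_t$ directly. Write $\mu_t\propto e^{-V_t}$ and set
\[
g_t:=V_t-V_\pi,\qquad G_t:=V_t-\tfrac12V_\pi,\qquad S:=\tfrac14|\nabla V_\pi|^2-\tfrac12\Delta V_\pi+\tfrac12V_\pi .
\]
For a suitable choice of the additive constant in $V_t$, equation \eqref{eq:wfr} takes the two equivalent forms
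\begin{align}
\partial_tg&=\Delta g-\nabla V_\pi\cdot\nabla g-|\nabla g|^2-g,\label{eq:g}\\
\partial_tG&=\Delta G-|\nabla G|^2-G+S.\label{eq:G}
\end{align}
By the WFR flow we always mean the solution given by the next lemma, which is proved in Appendix~\ref{app:wp}.

\begin{lemma}[Well-posedness]\label{lem:wp}
Equation \eqref{eq:g} has a unique solution $g\in C^{1,2}([0,\infty)\times\R^d)$ with $g_0=V_0-V_\pi$ whose gradient grows at most linearly, locally uniformly in time. The densities $\mu_t\propto e^{-V_\pi-g_t}$ solve \eqref{eq:wfr}. If $V_\pi^n\to V_\pi$ in $C^2_{\rm loc}$, with $V_0$ and the constants of Assumption~\ref{ass:basic} fixed, then the solutions converge locally uniformly.
\end{lemma}

Equation \eqref{eq:G} is the Bellman equation of a control problem in which the FR part acts as a discount. We use the standard verification argument \cite{FS} after subtracting a quadratic form.

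\begin{lemma}[Control representation]\label{lem:control}
Let $(A_s)_{0\le s\le t}$ be a $C^1$ path of symmetric matrices, and put
\[
w_s(x)=G_s(x)-\tfrac12x\cdot A_sx,\qquad F_s(x)=S(x)-\tfrac12x\cdot(\dot A_s+A_s+2A_s^2)x+\tr A_s .
\]
Then
\begin{equation}\label{eq:control}
w_t(x)=\min_a\ \E\Big[e^{-t}w_0(X_t)+\int_0^te^{-\sigma}\big(F_{t-\sigma}(X_\sigma)+|a_\sigma|^2\big)d\sigma\Big],
\end{equation}
where $dX_\sigma=-2(A_{t-\sigma}X_\sigma+a_\sigma)d\sigma+\sqrt2\,dB_\sigma$ and $X_0=x$. Here $B$ is a Brownian motion and $a$ ranges over progressively measurable processes with $\E\int_0^t|a|^2<\infty$.
\end{lemma}

\begin{proof}
By \eqref{eq:G}, $\partial_sw=\Delta w-2A_sx\cdot\nabla w-|\nabla w|^2-w+F_s$. Apply It\^o's formula to $e^{-\sigma}w_{t-\sigma}(X_\sigma)$. The stochastic integral is a martingale because $\nabla w$ grows linearly. Hence the expectation in \eqref{eq:control} equals
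\[
w_t(x)+\E\int_0^te^{-\sigma}|a_\sigma-\nabla w_{t-\sigma}(X_\sigma)|^2d\sigma .
\]
The feedback $a_\sigma=\nabla w_{t-\sigma}(X_\sigma)$ is admissible, since $\nabla w$ is locally Lipschitz in space with linear growth.
\end{proof}

\section{Sharp preservation of log-concavity}\label{sec:pres}

The bounds in this section are expressed through the Riccati equation
\begin{equation}\label{eq:ric}
\dot c_t=r-c_t-2c_t^2,
\end{equation}
which was derived in \cite{CP}. Let $t^*\in(0,\infty]$ be its blow-up time, and set $c_t=-\infty$ for $t\ge t^*$. If $r<-\frac18$, then $t^*<\infty$ for every $c_0$. If $r\ge-\frac18$, the equilibria are $c_\pm=\frac14(-1\pm\sqrt{1+8r})$. In that case $t^*=\infty$ exactly when $c_0\ge c_-$, and $c_t\to c_+$ when $c_0>c_-$.

We first recall \cite[Theorem 1]{CP} in our notation. It concerns smooth strongly convex potentials, with $V_\pi$ being $\alpha_\pi$-convex. It assumes that $V_0-\frac{1+\delta}2V_\pi$ is $\alpha_d$-convex for some $\alpha_d>0$ and $\delta\in(0,1)$, and that $S+\frac12V_\pi$ is $\alpha_h$-convex with
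\[
r_{\rm CP}:=\alpha_h-L_\pi+\tfrac12\alpha_\pi>0.
\]
Its conclusion is $\lc(\mu_t)\ge\frac12\alpha_\pi+c_t$, with $r=r_{\rm CP}$ and $c_0=\alpha_d+\frac\delta2\alpha_\pi$ in \eqref{eq:ric}. We replace these hypotheses by the following one.

\begin{assumption}\label{ass:curv}
For some $r,c_0\in\R$ and $P_S,P_0\ge0$, the function $S$ is $(r,P_S)$-convex and $G_0=V_0-\frac12V_\pi$ is $(c_0,P_0)$-convex.
\end{assumption}

\begin{theorem}[Preservation and its converse]\label{thm:pres}
Let $c_t$ solve \eqref{eq:ric}.
\begin{enumerate}[label=(\roman*)]
\item Under Assumption~\ref{ass:curv}, $G_t$ is $(c_t,P_t)$-convex for all $t<t^*$, where $\dot P_t=P_S-(1+2c_t)P_t$. In particular, if $P_S=P_0=0$ and $V_\pi$ is $\alpha_\pi$-convex, then
\begin{equation}\label{eq:main}
\lc(\mu_t)\ge\tfrac12\alpha_\pi+c_t\qquad\text{for all }t\ge0 .
\end{equation}
\item Conversely, suppose that $G_0=\frac{c_0}2|\cdot|^2$ and that $G_t$ is $c_t$-convex for all small $t$. Then $S$ is $r$-convex.
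\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:pres}. The hypotheses of \cite{CP} imply Assumption~\ref{ass:curv} with $P_S=P_0=0$, the same $c_0$, and
\[
r=\alpha_h-\tfrac12L_\pi=r_{\rm CP}+\tfrac12(L_\pi-\alpha_\pi).
\]
For $t>0$, $c_t$ is strictly increasing in $r$. So \eqref{eq:main} contains their bound, and it is strictly better whenever $L_\pi>\alpha_\pi$.

Part (ii) shows, for each target, that the condition on $S$ is necessary for the conclusion on $G_t$. It leaves open whether $\mu_t$ itself is more log-concave than \eqref{eq:main} indicates. One might expect so for large $t$, because $\mu_t\to\pi$. The next theorem rules this out.

Let $\mathcal C_d(\alpha,r,c_0)$ be the class of pairs $(\pi,\mu_0)$ on $\R^d$ that satisfy Assumption~\ref{ass:basic} and for which $V_\pi$ is $\alpha$-convex, $S$ is $r$-convex and $G_0$ is $c_0$-convex. Put
\[
r_\alpha:=\tfrac12\alpha(1+\alpha).
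\]
Only the range $r\le r_\alpha$ matters. Indeed, if $\alpha=\lc(\pi)$, then \eqref{eq:main} with $\mu_0=\pi$ and $c_0=\alpha/2$ forces $\dot c_0=r-r_\alpha\le0$.

\begin{theorem}[The constant is optimal]\label{thm:sharp}
Let $d\ge2$, $\alpha>0$, $r\le r_\alpha$ and $c_0>-\alpha/2$. Then
\begin{equation}\label{eq:inf}
\inf_{\mathcal C_d(\alpha,r,c_0)}\lc(\mu_t)=\tfrac12\alpha+c_t\qquad\text{for every }t\ge0 .
\end{equation}
Moreover, let $r<r_\alpha$ and $0<\eps<\alpha$. There are a $C^\infty$ target with $\|\nabla^2V_\pi-\alpha I\|\le\eps$ and a Gaussian $\mu_0$ such that $S$ is $r$-convex, $G_0$ is $(c_0-\eps)$-convex, and
\begin{equation}\label{eq:upper}
\lc(\mu_t)\le\tfrac12\alpha+c_t\qquad\text{for all }t\ge0\text{ simultaneously}.
\end{equation}
For this pair, $\lc(\mu_t)=-\infty$ at every $t\ge t^*$.
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. It perturbs a Gaussian target in thin layers around distant characteristics of \eqref{eq:G}. These curves can cross the field $\nabla V_\pi$ transversally when $d\ge2$. A layer then lowers $\nabla^2S$ to $r$ in one direction along the whole curve, while it barely changes $\nabla^2V_\pi$.

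\begin{corollary}[Exact threshold]\label{cor:threshold}
In the setting of Theorem~\ref{thm:sharp}, $\lc(\mu_t)$ has a positive lower bound over all $t\ge0$ and all pairs in $\mathcal C_d(\alpha,r,c_0)$ if and only if
\[
r\ge c+2c^2\quad\text{for some }c\in(-\alpha/2,c_0].
\]
For $c_0\ge0$ this reads $r\ge-\frac18$ if $\alpha>\frac12$, and $r>-\frac12\alpha(1-\alpha)$ if $\alpha\le\frac12$.
\end{corollary}

\begin{proof}
By \eqref{eq:inf}, such a bound exists exactly when $\inf_tc_t>-\alpha/2$. If $c$ is as stated, then $c_t\ge c$ by comparison. Conversely, let $\inf_tc_t>-\alpha/2$. Either $c_t$ is non-decreasing, and $c=c_0$ works, or $c_t$ decreases to an equilibrium, and that equilibrium works. The last sentence follows by minimising $c+2c^2$.
\end{proof}

With $P_S>0$, Theorem~\ref{thm:pres} also applies to perturbations of a Gaussian of any size.

\begin{example}[Logistic posteriors and Gaussian mixtures]\label{ex:pert}
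For $V_\pi=\frac\alpha2|x|^2+\Phi$ with $\alpha>0$ we have
\begin{equation}\label{eq:Sigma}
S=\tfrac12r_\alpha|x|^2+\Sigma[\Phi]-\tfrac12\Delta\Phi-\tfrac12\alpha d,\qquad \Sigma[\Phi]:=\tfrac\alpha2\,x\cdot\nabla\Phi+\tfrac14|\nabla\Phi|^2+\tfrac12\Phi .
\end{equation}
Suppose that the derivatives of $\Phi$ of orders one to three are bounded, and that $\nabla^2\Phi(x)x$ is bounded. Then $S-\frac12r_\alpha|x|^2$ is Lipschitz. If $V_0$ is $\alpha_0$-convex with $\alpha_0>0$, Assumption~\ref{ass:curv} holds with $r=r_\alpha$ and $c_0=\alpha_0-\alpha/2$. Here $c_-=-(1+\alpha)/2<c_0$, so $c_t$ tends monotonically to $\alpha/2$ and $P_t$ stays bounded. Thus $V_t$ is $(\min(\alpha,\alpha_0),P)$-convex for all $t\ge0$, with $P$ independent of $t$.

This covers $\Phi(x)=\sum_i\beta_i\log(1+e^{m_i\cdot x+o_i})$, and hence every logistic regression posterior with an isotropic Gaussian prior. It also covers $\Phi(x)=-\log\sum_i\beta_ie^{m_i\cdot x}$ with $\beta_i>0$, that is, every finite Gaussian mixture with common covariance $\alpha^{-1}I$. In the latter case the probabilities $p_i\propto\beta_ie^{m_i\cdot x}$ satisfy $p_ip_j\le Ce^{-|(m_i-m_j)\cdot x|}$, which bounds
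\[
\nabla^2\Phi(x)x=-\tfrac12\sum_{i,j}p_ip_j\,\big((m_i-m_j)\cdot x\big)(m_i-m_j).
\]
\end{example}

\section{Convergence of the curvature along the flow}\label{sec:conv}

We now ask what remains true with no condition on $S$ or $G_0$.

\begin{assumption}\label{ass:convex}
The potential $V_\pi$ is $\alpha_\pi$-convex for some $\alpha_\pi>0$.
\end{assumption}

Under this assumption we place the origin at the mode of $\pi$. By Assumption~\ref{ass:basic} there are $\alpha_0>0$ and $M\ge0$ with
\begin{equation}\label{eq:V0}
V_0(x)-V_0(0)\ge\tfrac14\alpha_0|x|^2-M .
\end{equation}
If $V_0$ is $\alpha_0$-convex, one can take $M=|\nabla V_0(0)|^2/\alpha_0$. Put
\[
D:=\sqrt{d+M},\qquad\omega_t(x):=De^{-(1+\alpha_\pi)t}+|x|e^{-(1+2\alpha_\pi)t}.
\]

\begin{theorem}[Log-concavity without curvature conditions]\label{thm:hess}
Let Assumption~\ref{ass:convex} hold. There is a constant $C$, depending only on $\alpha_\pi,L_\pi,\alpha_0,L_0$, such that for all $t\ge0$, $x\in\R^d$ and $\rho\ge0$,
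\begin{align}
|\nabla V_t(x)-\nabla V_\pi(x)|&\le C\omega_t(x),\label{eq:grad}\\
\|\nabla^2V_t(x)-\nabla^2V_\pi(x)\|&\le C\omega_t(x)\big(1+\omega_t(x)\big),\label{eq:hess}\\
\mu_t(|x|>\rho)&\le\exp(CD^2-\rho^2/C).\label{eq:tail}
\end{align}
In particular, after enlarging $C$, for $0<\eps\le1$ and $t\ge(1+\alpha_\pi)^{-1}\log(CD/\eps)$,
\[
\nabla^2V_t(x)\succeq(\alpha_\pi-\eps)I\qquad\text{whenever }|x|\le\eps e^{(1+2\alpha_\pi)t}/C .
\]
\end{theorem}

The bounds \eqref{eq:grad} and \eqref{eq:tail} are proved in Appendix~\ref{app:wp}, and \eqref{eq:hess} in Appendix~\ref{app:hess}. The initial law may be multimodal, so the flow creates log-concavity on this ball. The restriction to a ball is needed even for a product target of logistic type.

\begin{proposition}[The radius is optimal]\label{prop:logistic}
Let $d=2$, $\alpha>0$, $0<\beta<(1+\alpha)/8$, and
\[
V_\pi(x)=\tfrac\alpha2|x|^2+\beta\log(1+e^{R-x_2}),\qquad V_0(x)=\tfrac\alpha2|x|^2+\tfrac\alpha8(x_1+x_2)^2 .
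\]
There are $R_0$ and $C$, depending only on $\alpha$ and $\beta$, with the following property. For all $R\ge R_0$ and all $t\ge R^{-1/2}$, we have $\partial_2^2V_t(x)\le-1$ at some point with $|x|\le CRe^{(1+2\alpha)t}$.
\end{proposition}

The proof is in Appendix~\ref{app:logistic}. In this example $\alpha_\pi=\alpha$, $L_\pi=\alpha+\beta/4$, and the mode lies within $\beta/\alpha$ of the origin. So the flow can lose log-concavity arbitrarily early and never regain it, even if $L_\pi/\alpha_\pi$ is arbitrarily close to one.

Both of our counterexamples use a second coordinate. On the line the curvature converges uniformly, as we prove in Appendix~\ref{app:1d}.

\begin{theorem}[Dimension one]\label{thm:1d}
Let $d=1$, let Assumptions~\ref{ass:curv} and~\ref{ass:convex} hold, and suppose that $\lim_{t\to\infty}c_t>-\frac12$. There are $t_0$ and $C$, depending on $\pi$ and $\mu_0$, such that
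\[
\sup_{x\in\R}|V_t''(x)-V_\pi''(x)|\le Ce^{-(1+\alpha_\pi)t}\qquad\text{for all }t\ge t_0 .
\]
In particular $\lc(\mu_t)\ge\alpha_\pi-Ce^{-(1+\alpha_\pi)t}$ for $t\ge t_0$.
\end{theorem}

The constants $P_S$ and $P_0$ may be arbitrarily large here. The theorem applies under the hypotheses of \cite{CP}, where $\lim c_t>0$. By Example~\ref{ex:pert}, it also applies to $V_\pi(x)=\frac\alpha2x^2+\beta\log(1+e^x)$, the target of \cite[Example 1]{CP}, for all $\alpha,\beta>0$ and every Gaussian $\mu_0$. This accounts for the large-time gap that \cite{CP} observed numerically between their bound and the true constant. For $d\ge2$ the gap cannot be closed. With $0<r<r_\alpha$, $c_0>0$ and $\eps$ small, the pair in Theorem~\ref{thm:sharp} satisfies the hypotheses of \cite{CP}, and yet $\limsup_t\lc(\mu_t)<\lc(\pi)$.

In \cite{CP}, log-concavity is used to show that $J(\mu,\pi)=\KL(\mu\|\pi)+\KL(\pi\|\mu)$ satisfies $J(\mu_t,\pi)\le J(\mu_0,\pi)e^{-(1+\alpha_\pi)t}$. As a by-product of Theorem~\ref{thm:hess}, the exponent doubles and the curvature conditions disappear, at the cost of a different prefactor.

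\begin{corollary}
In the setting of Theorem~\ref{thm:hess}, $J(\mu_t,\pi)\le CD^2e^{-2(1+\alpha_\pi)t}$ for all $t\ge0$.
\end{corollary}

\begin{proof}
Let $(X,Y)$ be an optimal coupling of $\pi$ and $\mu_t$ for the distance $W_2$. Both marginals have second moment at most $CD^2$, by strong convexity and by \eqref{eq:tail}. So \eqref{eq:grad} gives
\[
J(\mu_t,\pi)=\E[g_t(X)-g_t(Y)]\le CDe^{-(1+\alpha_\pi)t}\,W_2(\mu_t,\pi).
\]
The Talagrand and log-Sobolev inequalities for $\pi$ \cite{BGL} give $\alpha_\pi^2W_2^2(\mu_t,\pi)\le\int|\nabla g_t|^2d\mu_t$. By \eqref{eq:grad} this is at most $CD^2e^{-2(1+\alpha_\pi)t}$.
\end{proof}

\section{Discussion}

In dimension at least two, the Riccati equation \eqref{eq:ric} gives exactly the global log-concavity that can be guaranteed from the convexity constants of $V_\pi$, $S$ and $V_0-\frac12V_\pi$. For a strongly log-concave target, any lasting loss of curvature takes place in the far tails. On a ball that carries all but a doubly exponentially small mass, the curvature of $\mu_t$ approaches that of $\pi$.

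Some questions remain open. Theorem~\ref{thm:sharp} concerns the worst case in a class, and an individual pair below the threshold may still remain log-concave. We have not determined the optimal finite-time constant in dimension one, nor tracked the constants in Theorem~\ref{thm:1d}. It would also be useful to know whether Theorem~\ref{thm:hess} holds for splitting schemes, uniformly in the step size.

\appendix

\section{Well-posedness: proof of Lemma~\ref{lem:wp}, \eqref{eq:grad} and \eqref{eq:tail}}\label{app:wp}

In the appendices we write $V=V_\pi$. Adding a constant $k$ to $g_0$ adds $ke^{-t}$ to $g_t$, so here we may assume $\min V=0=V_0(0)$. Put $\alpha=\lambda=\alpha_\pi$ under Assumption~\ref{ass:convex}, and $\alpha=0$, $\lambda=-L_\pi$ otherwise. In both cases $|\nabla V|^2\ge2\alpha V$ and $\nabla^2V\succeq\lambda I$.

We use the maximum principle in the following form. Suppose that, on $[0,T]\times\R^d$, $b$ grows at most linearly, $u$ grows at most quadratically, $\partial_tu-\Delta u+b\cdot\nabla u+u\le0$, and $u_0\le0$. Then $u\le0$. Indeed, for large $k$ and every $\eps>0$, the function $u-\eps e^{kt}(1+|x|^2)^2$ cannot have a positive maximum. Applied to differences, this gives comparison and uniqueness for \eqref{eq:g} among functions whose gradients grow at most linearly.

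\emph{Step 1: smooth data.} Suppose first that $V\in C^\infty$ and $g_0\in C_c^\infty$. For $h=e^{-g}$ the equation is $\partial_th=\Delta h-\nabla V\cdot\nabla h-h\log h$, with $1/k\le h_0\le k$ for some $k>1$. Modify the nonlinearity outside $[1/k,k]$ so that it is Lipschitz. The Langevin semigroup contracts the supremum norm and multiplies Lipschitz constants by at most $e^{L_\pi t}$. Picard iteration therefore gives a solution that is bounded and Lipschitz in $x$ on bounded time intervals. It stays between the subsolution $1/k$ and the supersolution $k$, and it is smooth by local parabolic regularity \cite{LSU}.

\emph{Step 2: barriers.} Let $a\in(0,\frac14]$ and $K,m\ge1$ satisfy
\begin{equation}\label{eq:data}
-(1-2a)V-m\le g_0\le K(V+m),\qquad|\nabla g_0|^2\le K(V+m).
\end{equation}
Consider $f=\theta_tV+k_t$, where $\dot\theta=-\theta-2\alpha\theta(1+\theta)$ and $\dot k+k=\theta L_\pi d$. Then
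\[
\partial_tf-\Delta f+\nabla V\cdot\nabla f+|\nabla f|^2+f=\theta(1+\theta)\big(|\nabla V|^2-2\alpha V\big)+\theta(L_\pi d-\Delta V).
\]
This has the sign of $\theta$ when $\theta>-1$. The initial values $(\theta_0,k_0)=(a-1,-2m)$ and $(K,Km)$ thus give a subsolution $\underline g$ and a supersolution $\overline g$, and $\underline g\le g\le\overline g$.

For $\overline g$ we have $0<\theta_t\le Ke^{-(1+2\alpha)t}$. For $\underline g$ we have $a-1\le\theta_t<0$ and $\frac d{dt}\log\frac{|\theta|}{1+\theta}\le-(1+2\alpha)$, so $|\theta_t|\le a^{-1}e^{-(1+2\alpha)t}$. If $\alpha>0$, it follows in both cases that $|k_t|\le C(m+d)e^{-t}$, with $C=C(a,K,\alpha,L_\pi)$.

\emph{Step 3: the gradient.} As in Hamilton's estimate for the heat equation \cite{Ham}, we compare $|\nabla g|^2$ with the distance to a barrier. Let $\mathcal M=\partial_t-\Delta+(\nabla V+2\nabla g)\cdot\nabla+1$. Differentiating \eqref{eq:g} gives $\mathcal M\nabla g=-\nabla^2V\,\nabla g$, and hence $\mathcal M|\nabla g|^2\le-(1+2\lambda)|\nabla g|^2$. Since $\underline g$ is a subsolution, $\mathcal M(g-\underline g)\ge|\nabla g-\nabla\underline g|^2\ge0$. At time zero, $g_0-\underline g_0\ge a(V+m)\ge(a/K)|\nabla g_0|^2$. The maximum principle gives
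\begin{equation}\label{eq:apriori}
|\nabla g_t|^2\le\frac Ka\,e^{-(1+2\lambda)t}(g_t-\underline g_t)\le\frac Ka\,e^{-(1+2\lambda)t}(\overline g_t-\underline g_t).
\end{equation}

\emph{Step 4: general data.} Let $V^n$ be a mollification of $V$ at scale $1/n$. Under Assumption~\ref{ass:convex}, subtract from it its tangent plane at the origin. Let $g_0^n$ be the mollification of $g_0$ multiplied by $\chi(|x|/n)$, where $\chi$ is a fixed cut-off with values in $[0,1]$, equal to one near zero. By Assumption~\ref{ass:basic}, the pairs $(V^n,g_0^n)$ satisfy \eqref{eq:data} for large $n$, with constants independent of $n$. The cut-off preserves the two-sided bound because its left side is negative and its right side is positive.

Under Assumption~\ref{ass:convex}, \eqref{eq:V0} implies $|\nabla V_0(0)|^2\le2L_0M$. For large $n$ we can then take $m=M+1$ and $a=\min(\frac14,\frac{\alpha_0}{8L_\pi})$, while $K$ and $\sup\|\nabla^2g_0^n\|$ are bounded in terms of $\alpha_\pi,L_\pi,L_0$.

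By Steps 2 and 3, $g^n$, $\nabla g^n$ and $(\partial_t-\Delta)g^n$ are locally bounded, uniformly in $n$. Also $g_0^n\to g_0$ in $C^2_{\rm loc}$. Local estimates for the heat equation \cite{LSU} make $g^n$ and $\nabla g^n$ locally equi-H\"older up to $t=0$. A subsequential limit $g$ solves a heat equation with a locally H\"older source and a $C^2$ initial datum. It therefore belongs to $C^{1,2}([0,\infty)\times\R^d)$, solves \eqref{eq:g}, and inherits all the bounds. The same compactness argument and uniqueness prove the continuity statement of the lemma.

\emph{Step 5: conclusion.} The function $\varrho=e^{-V-g}$ satisfies $\partial_t\varrho=-\nabla\cdot(\varrho\nabla g)+\varrho g$. It has Gaussian decay, because $V+\underline g_t\ge aV+k_t$. Integrating against cut-offs gives $\frac d{dt}\int\varrho=\int\varrho g$, so $\varrho/\int\varrho$ solves \eqref{eq:wfr}.

Under Assumption~\ref{ass:convex}, Step 2 gives $\overline g_t-\underline g_t\le C(e^{-(1+2\alpha)t}|x|^2+D^2e^{-t})$, and \eqref{eq:apriori} yields \eqref{eq:grad}. Step 2 also gives $aV-CD^2\le V_t\le(1+K)V+CD^2$. Hence $\mu_t(x)\le\exp(CD^2-|x|^2/C)$, which implies \eqref{eq:tail}. \qed

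\section{Preservation of log-concavity}

\subsection{Proof of Theorem~\ref{thm:pres}}\label{app:pres}

Apply Lemma~\ref{lem:control} with $A_s=c_sI$, so that $F_s=S-\frac r2|\cdot|^2+c_sd$.

(i) Each $F_s$ is $(0,P_S)$-convex and $w_0$ is $(0,P_0)$-convex. Fix $x\ne y$ and $0<h<|x-y|$. Let $X$ and $Y$ be the optimal processes started from $x$ and $y$ and driven by the same Brownian motion. Denote their controls by $a^X$ and $a^Y$. Put
\[
\rho_\sigma=|X_\sigma-Y_\sigma|,\qquad v_\sigma=\frac{X_\sigma-Y_\sigma}{\rho_\sigma},\qquad h_\sigma=h\exp\Big(-2\int_{t-\sigma}^tc_s\,ds\Big).
\]
Let $\tau$ be the first time at which $\rho_\sigma=h_\sigma$, with $\tau=\infty$ if there is none. Before $\tau$ the process $v$ is $C^1$ and $\dot v=-2q/\rho$, where $q$ is the component of $a^X-a^Y$ orthogonal to $v$. Define
\[
(\tilde X_\sigma,\tilde Y_\sigma)=
\begin{cases}
(X_\sigma-h_\sigma v_\sigma,\ Y_\sigma+h_\sigma v_\sigma),&\sigma\le\tau,\\
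(Y_\sigma,\ X_\sigma),&\sigma\ge\tau .
\end{cases}
\]
The two expressions agree at $\tau$. Before $\tau$, these processes are driven by the controls $a^X-\theta q$ and $a^Y+\theta q$, where $\theta=h_\sigma/\rho_\sigma\in[0,1]$. These controls are square integrable, and
\[
|a^X-\theta q|^2+|a^Y+\theta q|^2=|a^X|^2+|a^Y|^2-2\theta(1-\theta)|q|^2\le|a^X|^2+|a^Y|^2 .
\]
After $\tau$ the total cost of the pair is unchanged. Using $\tilde X$ and $\tilde Y$ in \eqref{eq:control}, together with \eqref{eq:weak} for $F$ and $w_0$, gives
\[
w_t(x-hv_0)+w_t(y+hv_0)-w_t(x)-w_t(y)\le e^{-t}P_0h_t+P_S\int_0^te^{-\sigma}h_\sigma\,d\sigma=P_th .
\]
So $G_t$ is $(c_t,P_t)$-convex. The bound \eqref{eq:main} follows from $V_t=G_t+\frac12V$.

(ii) Here $w_0=0$, so $w_t/t\to F_0$ pointwise as $t\to0$. Each $w_t/t$ is convex, and hence so is $F_0$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

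We have $c_t=\dot y_t/(2y_t)$, where $\ddot y+\dot y=2ry$, $y_0=1$ and $\dot y_0=2c_0$. The time $t^*$ is the first zero of $y$, and this zero is simple. Hence, for fixed $t$, the map $(r,c_0)\mapsto c_t\in[-\infty,\infty)$ is continuous.

It suffices to prove the second assertion. Applied with parameters $(\alpha+\eps,r,c_0+\eps)$, it produces a pair in $\mathcal C_d(\alpha,r,c_0)$. Letting $\eps\to0$ and using \eqref{eq:main} then gives \eqref{eq:inf}. We may also take $d=2$. Equation \eqref{eq:g} separates over products, so further coordinates can be added with target $\mathcal N(0,\alpha^{-1})$ and initial law $\mathcal N(0,(\alpha/2+c_0)^{-1})$.

\emph{Step 1: the setting.} Fix $p_0>\max(c_0,0)$ and put $q_0=c_0$. Let $A_s=\diag(p_s,q_s)$ solve
\begin{equation}\label{eq:A}
\dot A=r_\alpha I-A-2A^2 .
\end{equation}
Both entries converge monotonically to $\alpha/2$, and $p_s>\max(q_s,0)$ for all $s\ge0$. Take $V_0(x)=\frac12x\cdot(A_0+\frac\alpha2I)x$ and $V=\frac\alpha2|x|^2+\Phi$. By \eqref{eq:Sigma}, the quantities in Lemma~\ref{lem:control} satisfy
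\begin{equation}\label{eq:wF}
w_0=-\tfrac12\Phi,\qquad F_s=\Sigma[\Phi]-\tfrac12\Delta\Phi-\alpha+\tr A_s,\qquad V_t=w_t+\tfrac12\Phi+\tfrac12x\cdot(A_t+\tfrac\alpha2I)x .
\end{equation}

Let $\mathcal X_0$ be the set of $\Phi\in C_c^\infty(\R^2)$ that vanish on the unit ball and satisfy $\|\nabla^2\Phi\|\le\eps$ and $\nabla^2S\succeq rI$. It contains $0$. Its closure $\mathcal X$ under locally uniform convergence of all derivatives is a complete metric space. Every $\Phi\in\mathcal X$ has all the required properties except possibly \eqref{eq:upper}.

Take a rational $r'\in(r,r_\alpha)$, and let $c'_t$ solve \eqref{eq:ric} with $r'$ in place of $r$ and $c'_0=c_0$. Take rationals $T,\eta>0$ with $c'_T$ finite. Let $\mathcal O$ be the set of $\Phi\in\mathcal X$ such that, for each $t\in[0,T]$, there are $x,z$ with
\begin{equation}\label{eq:three}
V_t(x+z)+V_t(x-z)-2V_t(x)<\big(\tfrac\alpha2+c'_t+\eta\big)|z|^2 .
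\end{equation}
This set is open, by Lemma~\ref{lem:wp} and the compactness of $[0,T]$. We show below that it is dense. By Baire's theorem, some $\Phi$ then lies in all of these countably many sets. For this $\Phi$ and each $t$, we have $\lc(\mu_t)\le\frac\alpha2+c'_t$ for every rational $r'\in(r,r_\alpha)$ with $c'_t$ finite. The map $r'\mapsto c'_t$ is continuous and is finite at $r_\alpha$. So the infimum of these finite values is at most $c_t$, also when $c_t=-\infty$. This gives \eqref{eq:upper}.

\emph{Step 2: a characteristic.} Put $\kappa=r_\alpha-r'>0$. For $\lambda>0$ let $\dot\xi_s=2A_s\xi_s$ and $\xi_0=(1,\lambda)$, with $s$ in a small open neighbourhood of $[0,T]$. Since $p_s>0$, this curve is a graph $x_2=\lambda\gamma(x_1)$ over an interval $\mathcal I\subset(0,\infty)$, and $\gamma$ does not depend on $\lambda$. Set
\[
n(x)=x_2-\lambda\gamma(x_1),\qquad\nu=\nabla n/|\nabla n|,\qquad j(x_1)=\lambda\big(\gamma(x_1)-x_1\gamma'(x_1)\big).
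\]
Then $x\cdot\nabla n=j+n$. At the point $\xi_s$ we have $j=(\xi_s)_2(1-q_s/p_s)>0$.

Let $\nu_s=\nu(\xi_s)$ and consider
\begin{equation}\label{eq:Q}
\dot Q=r_\alpha I-\kappa\nu_s\nu_s^\top-Q-2Q^2,\qquad Q_0=A_0 .
\end{equation}
As $\lambda\to0$, $\nu_s$ tends uniformly to $e_2=(0,1)$, and the limiting equation has the solution $\diag(p_s,c'_s)$. Fix $\lambda$ so small that $Q$ exists on $[0,T]$ and $e_2\cdot Q_te_2\le c'_t+\eta/2$ there.

\emph{Step 3: a thin layer.} There is $\phi\in C_c^\infty(\R)$ with $\phi(u)=u^3/6$ near $0$ and $\phi'''\le1$. To construct it, take a smooth $f_0:[0,\infty)\to[0,1]$ supported in $[0,1]$ and equal to $1$ near $0$, with moments $m_i=\int u^if_0$. Take $\psi_i\in C_c^\infty(1,2)$ with $\int u^l\psi_i=\delta_{il}$ for $0\le i,l\le2$. For large $N$, the function $f=f_0-\sum_{i=0}^2m_iN^{-1-i}\psi_i(\cdot/N)$ is at most $1$, and its first three moments vanish. The odd extension of $\frac12\int_0^u(u-s)^2f(s)ds$ is the required $\phi$.

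Let $\zeta\in C_c^\infty(\mathcal I)$ take values in $[0,1]$ and equal $1$ at $(\xi_s)_1$ for all $s\in[0,T]$. Define
\[
\varphi(x)=\delta^3k(x_1)\,\phi\big(n(x)/\delta\big),\qquad k=-\frac{2\kappa\zeta}{\alpha j|\nabla n|^2}.
\]
Then $\varphi\in C_c^\infty(\R^2\setminus\{0\})$, and $n=O(\delta)$ on its support. As $\delta\to0$,
\[
\|\varphi\|_{C^2}=O(\delta),\qquad\nabla^3\varphi=k\,\phi'''(n/\delta)\,(\nabla n)^{\otimes3}+O(\delta).
\]
On $\{n=0\}$, the functions $\varphi$, $\nabla\varphi$, $\nabla^2\varphi$ and the last remainder all vanish. Write $\Sigma=\Sigma[\varphi]$. Every term of $\nabla^2\Sigma$ other than $\frac\alpha2(x\cdot\nabla)\nabla^2\varphi$ contains a factor $\nabla\varphi$ or $\nabla^2\varphi$. Hence $\nabla^2\Sigma=-\kappa\zeta\phi'''(n/\delta)\,\nu\nu^\top+O(\delta)$, with no remainder on $\{n=0\}$. For a constant $C_1$ independent of $\delta$, we obtain
\begin{gather}
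\|\nabla^2\varphi\|\le C_1\delta,\qquad\nabla^2\Sigma\succeq-(\kappa+C_1\delta)I\qquad\text{on }\R^2,\label{eq:global}\\
\Sigma(\xi_s)=0,\qquad\nabla\Sigma(\xi_s)=0,\qquad\nabla^2\Sigma(\xi_s)=-\kappa\nu_s\nu_s^\top\qquad\text{for }s\in[0,T].\label{eq:oncurve}
\end{gather}

\emph{Step 4: a deterministic control problem.} For $t\le T$ define
\[
W_t(x)=\inf\Big\{-\tfrac12e^{-t}\varphi(y_0)+\int_0^te^{s-t}\big(\Sigma(y_s)+|a_s|^2\big)ds\ :\ \dot y=2(Ay+a),\ y_t=x\Big\}.
\]
The deviation $z=y-\xi$ also solves $\dot z=2(Az+a)$. Let $K_s$ and $\Theta_s$ be symmetric matrices such that $\tilde A=A+\Theta$ solves $\frac d{ds}\tilde A=r_\alpha I+K_s-\tilde A-2\tilde A^2$ on $[0,t]$. Differentiating $\frac12e^sz\cdot\Theta z$ gives
\begin{equation}\label{eq:LQ}
\tfrac12e^{-t}z_0\cdot\Theta_0z_0+\int_0^te^{s-t}\big(\tfrac12z\cdot Kz+|a|^2\big)ds=\tfrac12z_t\cdot\Theta_tz_t+\int_0^te^{s-t}|a-\Theta z|^2ds .
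\end{equation}

First take $K=-(\kappa+C_1\delta)I$ and $\Theta_0=-C_1\delta I$. For $\delta=0$, the matrix $\tilde A$ is diagonal with entries at least $c'_s$, so it exists on $[0,T]$. The same then holds for small $\delta$. Fix such a $\delta$ with $C_1\delta<\min(\eps,r'-r)$. By \eqref{eq:global} and \eqref{eq:oncurve}, the cost of any path is at least the left side of \eqref{eq:LQ}. Taking $z_t=0$ gives
\begin{equation}\label{eq:Wlow}
W_t(\xi_t)\ge0 .
\end{equation}
Next take $K_s=-\kappa\nu_s\nu_s^\top$ and $\Theta=Q-A$, with $Q$ from \eqref{eq:Q}. Use the control $a=\Theta z$ with $z_t=\pm he_2$. Then $|z_s|=O(h)$, and Taylor expansion around $\xi_s$ gives, uniformly in $t\le T$,
\begin{equation}\label{eq:Wup}
W_t(\xi_t\pm he_2)\le\tfrac12h^2\,e_2\cdot(Q_t-A_t)e_2+O(h^3).
\end{equation}

\emph{Step 5: density.} Let $\Phi_0\in\mathcal X_0$ and $\Phi_R=\Phi_0+R^2\varphi(\cdot/R)$. For large $R$ the two supports are disjoint. On the second one,
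\[
\nabla^2S=r_\alpha I+\nabla^2\Sigma(x/R)+O(R^{-2})\succeq rI .
\]
Thus $\Phi_R\in\mathcal X_0$ for large $R$, and $\Phi_R\to\Phi_0$ in $\mathcal X$.

For $\Phi_R$, \eqref{eq:wF} gives $F_s(Rx)=R^2\Sigma(x)+O(1)$ and $w_0(Rx)=-\frac12R^2\varphi(x)+O(1)$, uniformly in $x$. Divide the state and the control in \eqref{eq:control} by $R$. The dynamics are linear, so the noise displaces the rescaled state by a process that does not depend on the control and has mean norm $O(1/R)$. Since $\Sigma$ and $\varphi$ are Lipschitz, removing the noise changes the rescaled cost by $O(1/R)$. Without noise, random controls do no better than deterministic ones. Hence
\[
R^{-2}w_t(Rx)=W_t(x)+O(1/R)\qquad\text{uniformly in }x\text{ and }t\le T.
\]
Take $x=R\xi_t$ and $z=Rhe_2$. By \eqref{eq:wF}, \eqref{eq:Wlow} and \eqref{eq:Wup}, the left side of \eqref{eq:three} is at most
\[
R^2\Big[\big(\tfrac\alpha2+c'_t+\tfrac\eta2\big)h^2+O(h^3)+O(1/R)\Big].
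\]
Choose $h$ small. Then $\Phi_R\in\mathcal O$ for all large $R$, so $\mathcal O$ is dense. \qed

\section{Convergence of the curvature}

\subsection{Proof of Theorem~\ref{thm:hess}}\label{app:hess}

It remains to prove \eqref{eq:hess}. This bound passes to locally uniform limits of $\nabla g$. We may therefore work with the smooth approximations of Appendix~\ref{app:wp}, which satisfy \eqref{eq:grad} and $\|\nabla^2g_0\|\le C$. We use the doubling of variables of Ishii and Lions \cite{IL}, in a frame that moves with $\nabla V$.

Fix $t>0$, $x_0\in\R^d$ and a unit vector $z$. The function $u=z\cdot\nabla g$ solves
\[
\partial_su-\Delta u+b\cdot\nabla u=f,\qquad b=\nabla V+2\nabla g,\qquad f=-z\cdot(\nabla^2V+I)\nabla g .
\]
Let $s_0=\max(t-1,0)$, and let $\dot\xi_s=\nabla V(\xi_s)$ with $\xi_t=x_0$. Then $|\xi_s|\le|x_0|$ for $s\le t$. By \eqref{eq:grad}, on the tube $\{s_0\le s\le t,\ |x-\xi_s|\le2\sqrt d\}$ we have
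\[
|\nabla g|\le\Lambda:=C\omega_t(x_0),\qquad|f|\le(1+L_\pi)\Lambda .
\]
Put $\rho_0=1/(1+\Lambda)$ and $\psi(\rho)=1-e^{-(1+\Lambda)\rho}$. On $[0,\rho_0]$ we have $\psi'\ge(1+\Lambda)/e$ and $\psi''=-(1+\Lambda)\psi'$. On the compact set $\{s_0\le s\le t,\ |x-\xi_s|\le\sqrt d,\ |x-y|\le\rho_0\}$ consider
\[
\Psi(s,x,y)=u_s(x)-u_s(y)-K\Lambda\psi(|x-y|)-2\Lambda\Big(\frac{|x-\xi_s|^2}d+t-s\Big),
\]
where $K\ge4$ will depend only on $\alpha_\pi,L_\pi,\alpha_0,L_0$.

Since $|u|\le\Lambda$, we have $\Psi\le0$ if $x=y$, if $|x-y|=\rho_0$, if $|x-\xi_s|=\sqrt d$, or if $s=t-1$. If $t<1$, then $\Lambda\ge1/C$ and $u_0$ is $C$-Lipschitz, so $\Psi\le0$ at $s=0$ for large $K$.

Suppose that $\Psi$ has a positive maximum. It is attained at a spatially interior point with $x\ne y$ and $s>s_0$. Freeze $v=(x-y)/|x-y|$ at that point, and let
\[
\mathcal A=\sum_{i=1}^d\big(e_i\cdot\nabla_x+(I-2vv^\top)e_i\cdot\nabla_y\big)^2,
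\]
where $(e_i)$ is the standard basis. This operator acts as the Laplacian on functions of $x$ alone or of $y$ alone, and $\mathcal A\,\psi(|x-y|)=4\psi''$ at the chosen point. At the maximum, $\partial_s\Psi\ge0$, $\mathcal A\Psi\le0$, and the spatial gradients vanish. Convexity of $V$ gives
\[
(b(x)-b(y))\cdot v\ge-4\Lambda,\qquad(b(x)-\dot\xi_s)\cdot(x-\xi_s)\ge-2\Lambda\sqrt d .
\]
Therefore
\begin{align*}
0&\le\big(\partial_s-\mathcal A+b(x)\cdot\nabla_x+b(y)\cdot\nabla_y\big)\Psi\\
&\le2(1+L_\pi)\Lambda+4K\Lambda(\psi''+\Lambda\psi')+2\Lambda(3+4\Lambda)\\
&\le\Lambda\big(8+2L_\pi+8\Lambda-4K(1+\Lambda)/e\big).
\end{align*}
This is negative for large $K$, so $\Psi\le0$. Taking $s=t$, $x=x_0$ and $y\to x_0$ gives $|\nabla u_t(x_0)|\le K\Lambda(1+\Lambda)$. As $z$ was arbitrary, \eqref{eq:hess} follows. \qed

\subsection{Proof of Proposition~\ref{prop:logistic}}\label{app:logistic}

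All constants in this proof depend only on $\alpha$ and $\beta$. We use \eqref{eq:wF} with the solution of \eqref{eq:A} given by
\[
A_s=\frac\alpha2I+\frac{\theta_s}2\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad\dot\theta=-(1+2\alpha)\theta-2\theta^2,\qquad\theta_0=\frac\alpha2 .
\]
We have $0<\theta_s\le\theta_0e^{-(1+2\alpha)s}$, and hence $\theta_s\ge\theta_0e^{-1/2}e^{-(1+2\alpha)s}$ and $0\preceq A_s\preceq\alpha I$. Put $u=x_2-R$, $\psi(u)=(1+e^u)^{-1}$ and $m=\alpha\beta R/2$. Then $\partial_2\Phi=-\beta\psi(u)$, $\Phi=\beta u_-+O(1)$ and $-u\psi(u)=u_-+O(1)$. So
\begin{equation}\label{eq:logF}
F_s=-m\psi(u)+\tfrac12\beta(1+\alpha)u_-+O(1),\qquad w_0=-\tfrac12\beta u_-+O(1).
\end{equation}

Fix $t\ge R^{-1/2}$ and let $\ell=2+\log R$. For $0\le h\le2\ell$ consider the point
\[
x^h=\big(-R(A_t)_{22}/(A_t)_{12},\ R+h\big),\qquad|x^h|\le CRe^{(1+2\alpha)t}.
\]
The controlled process started from $x^h$ can be written $X=\xi^h+Z+N$. Here $\xi^h$ solves $\dot\xi_\sigma=-2A_{t-\sigma}\xi_\sigma$, $Z$ is the response to the control, and $N$ is the centred Gaussian response to the noise. The propagator of this linear equation is a contraction, and at time $\sigma$ it is within $2\alpha\sigma$ of the identity. With $\mathcal E=\int_0^te^{-\sigma}|a_\sigma|^2d\sigma$, the Cauchy--Schwarz inequality and It\^o's isometry give
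\begin{equation}\label{eq:ZN}
e^{-\sigma}|Z_\sigma|^2\le4\sigma\mathcal E,\qquad\E|N_\sigma|^2\le4\sigma .
\end{equation}

By \eqref{eq:A}, the second coordinate $y$ of $\xi^0$ solves $\ddot y=\dot y+2r_\alpha y$. The choice of $x^0$ gives $y_0=R$ and $\dot y_0=0$. With $\rho=r_\alpha R/2$, it follows that $y_\sigma-R\ge2\rho\sigma^2$ for all $\sigma$, and that $y_\sigma-R\le CR\sigma^2$ for $\sigma\le1$. For large $R$ we have $\alpha^2h^2\le\rho$, and so
\begin{equation}\label{eq:dist}
(\xi^h_\sigma)_2-R\ge2\rho\sigma^2+h-2\alpha h\sigma\ge h-1+\rho\sigma^2 .
\end{equation}
In particular $U_\sigma=(X_\sigma)_2-R$ satisfies $(U_\sigma)_-\le1+|Z_\sigma|+|N_\sigma|$.

\emph{Upper bounds at the end points.} The control $a=0$ gives
\[
w_t(x^h)\le C-m\int_0^te^{-\sigma}\,\E\psi(U_\sigma)\,d\sigma .
\]
Hence $w_t(x^{2\ell})\le C$. For $h=0$ and $\sigma\le R^{-1/2}$ we have $y_\sigma-R\le C$, so $\E\psi(U_\sigma)\ge\frac12\psi(C)$. Hence $w_t(x^0)\le C-\sqrt R/C$.

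\emph{Lower bound at the midpoint.} Let $h=\ell$ and take any control. By \eqref{eq:dist}, $U_\sigma\le\log R$ implies $|Z_\sigma+N_\sigma|\ge1+\rho\sigma^2$. Thus
\[
\psi(U_\sigma)\le\frac1R+\frac{2|Z_\sigma|^2+2|N_\sigma|^2}{(1+\rho\sigma^2)^2}.
\]
Since $\int_0^\infty\sigma(1+\rho\sigma^2)^{-2}d\sigma=1/(2\rho)$, \eqref{eq:ZN} gives
\[
m\,\E\int_0^te^{-\sigma}\psi(U_\sigma)d\sigma\le C+\frac{4m}\rho\,\E\mathcal E=C+\frac{8\beta}{1+\alpha}\,\E\mathcal E .
\]
It also gives $e^{-t}|Z_t|\le2\sqrt{\mathcal E}$. By \eqref{eq:logF}, the cost is at least
\[
\E\Big[\Big(1-\frac{8\beta}{1+\alpha}\Big)\mathcal E-\beta\sqrt{\mathcal E}\Big]-C .
\]
Because $8\beta<1+\alpha$, we conclude that $w_t(x^\ell)\ge-C$.

By \eqref{eq:wF}, the Hessian of $V_t-w_t$ is bounded by $C$. Therefore
\[
V_t(x^0)+V_t(x^{2\ell})-2V_t(x^\ell)\le C\ell^2-\sqrt R/C\le-\ell^2
\]
for large $R$. So $\partial_2^2V_t\le-1$ somewhere on the segment from $x^0$ to $x^{2\ell}$. \qed

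\subsection{Proof of Theorem~\ref{thm:1d}}\label{app:1d}

Here constants may depend on $\pi$ and $\mu_0$, and $\alpha=\alpha_\pi$. We estimate $u=\partial_tg$, whose equation contains no higher derivative of $V$. We then recover $g''$ from $u$ through an ordinary differential equation in $x$.

Put $b=2G'=V'+2g'$. By Lemma~\ref{lem:wp} and Theorem~\ref{thm:hess}, $u$ is continuous and grows at most quadratically, locally uniformly in time. The time difference quotients of $g$ solve linear equations with locally equi-H\"older coefficients. Interior Schauder estimates \cite{LSU} then show that $\partial_tu=u''-bu'-u$ holds classically for $t>0$. By It\^o's formula, for $0\le s\le t$,
\begin{equation}\label{eq:FK}
u_t(x)=e^{-(t-s)}\,\E\,u_s(X_{t-s}),\qquad dX_\sigma=-b_{t-\sigma}(X_\sigma)d\sigma+\sqrt2\,dB_\sigma,\quad X_0=x .
\end{equation}
For $\gamma>0$, consider the statement
\begin{equation}\label{eq:ugamma}
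|u_t'(x)|\le Ce^{-\gamma t}(1+|x|)\qquad\text{for all }x\text{ and all large }t .
\end{equation}

\emph{Step 1: \eqref{eq:ugamma} holds for some $\gamma\in(0,1)$.} Since $\lim c_t>-\frac12$, the number $p=2\sup_tP_t$ is finite, and $\kappa_s=\max(-2c_s,\frac12)$ has a limit $\kappa_\infty<1$. Theorem~\ref{thm:pres} gives
\[
b_s(x)-b_s(y)\ge-\kappa_s(x-y)-p\qquad\text{for }x>y .
\]
We use reflection coupling with a concave distance \cite{LR,Ebe}. Let $Y$ start from $y<x$, be driven by $-B$ until it meets $X$, and equal $X$ afterwards. Before they meet, $\rho=X-Y$ has martingale part $2\sqrt2B$ and drift at most $\kappa_{t-\sigma}\rho+p$.

Let $f(\rho)=\rho+4p(1-e^{-z})$ with $z=(1+p)\rho$. This function is increasing, concave and comparable to $\rho$. It satisfies
\[
4f''+pf'\le p-16pe^{-z}\le2p\big(1-(1+z)e^{-z}\big)=\tfrac12(f-\rho f').
\]
Hence $4f''+(\kappa\rho+p)f'\le\kappa f$ for every $\kappa\ge\frac12$.

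Let $H(x)=\sqrt{N^2+x^2}$, where $N\ge1$ satisfies $\kappa_\infty+3N^{-2}<1$. We have $0\le H''\le1/N\le H/N^2$. Since $xV'(x)\ge0$, \eqref{eq:grad} gives $-b_sH'\le Ce^{-s}H$. Put $\Xi=f(\rho)(H(X)+H(Y))$. The covariation of its two factors has rate
\[
4f'(\rho)\big(H'(X)-H'(Y)\big)\le4f(\rho)/N\le2\Xi/N^2 .
\]
So $\Xi$ has drift at most $(\kappa_s+3N^{-2}+Ce^{-s})\Xi$, where $s=t-\sigma$. For some $\gamma\in(0,1)$ it follows that
\begin{equation}\label{eq:Xi}
\E\big[\rho_\sigma(1+|X_\sigma|+|Y_\sigma|)\big]\le Ce^{(1-\gamma)t}(x-y)(1+|x|+|y|),\qquad0\le\sigma\le t .
\end{equation}

First take $t=1$. For large $k$, the process $1-e^{-k\rho}$ has drift at most $-1/C$ while $0<\rho<1$. Stopping it when $\rho$ leaves $(0,1)$ gives $\mathbb P(\rho_1>0)\le C(x-y)$. Now
\[
u_0=g_0''-\big(V'g_0'+(g_0')^2+g_0\big)
\]
is the sum of a bounded function and a function with derivative $O(1+|x|)$. Hence \eqref{eq:FK} with $s=0$ and \eqref{eq:Xi} give $|u_1'(x)|\le C(1+|x|)$. For $t\ge1$, \eqref{eq:FK} with $s=1$ and \eqref{eq:Xi} then give \eqref{eq:ugamma}.

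\emph{Step 2: if \eqref{eq:ugamma} holds with $\gamma\le1+\alpha$, then $\sup_x|g_t''|\le Ce^{-\gamma t}$ for large $t$.} By \eqref{eq:g}, $q=g_t''$ is $C^1$ and
\[
q'-bq=u_t'+(V''+1)g_t' .
\]
By \eqref{eq:grad}, for large $t$ we have $b_t(x)\ge\alpha x/2$ on $[1,\infty)$. On that half-line the right side is therefore bounded in absolute value by $Ce^{-\gamma t}b$. Since $q$ grows at most quadratically, we can integrate from infinity:
\[
|q(x)|\le Ce^{-\gamma t}\int_x^\infty b(y)\exp\Big(-\int_x^yb\Big)dy=Ce^{-\gamma t},\qquad x\ge1 .
\]
The half-line $x\le-1$ is symmetric, and \eqref{eq:hess} covers $|x|\le1$.

\emph{Step 3: the rate.} By Steps 1 and 2 and \eqref{eq:grad}, there is $t_1\ge1$ such that, for all $s\ge t_1$,
\[
b_s'\ge\alpha-Ce^{-\gamma s},\qquad xb_s(x)\ge\tfrac\alpha2x^2-C .
\]
Now drive $X$ and $Y$ by the same Brownian motion. The first inequality gives $|X_{t-t_1}-Y_{t-t_1}|\le Ce^{-\alpha t}|x-y|$. The second gives $\E X_{t-t_1}^2\le x^2+C$, and likewise for $Y$. Since $|u_{t_1}'(x)|\le C(1+|x|)$, \eqref{eq:FK} with $s=t_1$ yields \eqref{eq:ugamma} with $\gamma=1+\alpha$. Step 2 completes the proof. \qed

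\begin{thebibliography}{99}

\bibitem{BGL} D. Bakry, I. Gentil and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem{BL} H. J. Brascamp and E. H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} 22, 1976.

\bibitem{CCE} L.-P. Chaintron, G. Conforti and K. Eichinger. Propagation of weak log-concavity along generalised heat flows via Hamilton--Jacobi equations. arXiv:2508.07931, 2025.

\bibitem{Con23} G. Conforti. Coupling by reflection for controlled diffusion processes: turnpike property and large time behavior of Hamilton--Jacobi--Bellman equations. \emph{Ann. Appl. Probab.} 33, 2023.

\bibitem{Con24} G. Conforti. Weak semiconvexity estimates for Schr\"odinger potentials and logarithmic Sobolev inequality for Schr\"odinger bridges. \emph{Probab. Theory Related Fields} 189, 2024.

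\bibitem{CP} F. R. Crucinio and S. Pathiraja. Preservation of log-concavity and convergence of Wasserstein--Fisher--Rao gradient flows. arXiv:2609.18118, 2026.

\bibitem{DP} C. Domingo-Enrich and A.-A. Pooladian. An explicit expansion of the Kullback--Leibler divergence along its Fisher--Rao gradient flow. arXiv:2302.12229, 2023.

\bibitem{Ebe} A. Eberle. Reflection couplings and contraction rates for diffusions. \emph{Probab. Theory Related Fields} 166, 2016.

\bibitem{FS} W. H. Fleming and H. M. Soner. \emph{Controlled Markov Processes and Viscosity Solutions}. Springer, second edition, 2006.

\bibitem{Ham} R. S. Hamilton. A matrix Harnack estimate for the heat equation. \emph{Comm. Anal. Geom.} 1, 1993.

\bibitem{IL} H. Ishii and P.-L. Lions. Viscosity solutions of fully nonlinear second-order elliptic partial differential equations. \emph{J. Differential Equations} 83, 1990.

\bibitem{JKO} R. Jordan, D. Kinderlehrer and F. Otto. The variational formulation of the Fokker--Planck equation. \emph{SIAM J. Math. Anal.} 29, 1998.

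\bibitem{Kol} A. V. Kolesnikov. On diffusion semigroups preserving the log-concavity. \emph{J. Funct. Anal.} 186, 2001.

\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva. \emph{Linear and Quasi-linear Equations of Parabolic Type}. American Mathematical Society, 1968.

\bibitem{LMS} M. Liero, A. Mielke and G. Savar\'e. Optimal entropy-transport problems and a new Hellinger--Kantorovich distance between positive measures. \emph{Invent. Math.} 211, 2018.

\bibitem{LR} T. Lindvall and L. C. G. Rogers. Coupling of multidimensional diffusions by reflection. \emph{Ann. Probab.} 14, 1986.

\bibitem{LLN} Y. Lu, J. Lu and J. Nolen. Accelerating Langevin sampling with birth-death. arXiv:1905.09863, 2019.

\bibitem{LSW} Y. Lu, D. Slep\v{c}ev and L. Wang. Birth-death dynamics for sampling: global convergence, approximations and their asymptotics. \emph{Nonlinearity} 36, 2023.

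\bibitem{MRW} P. Monmarch\'e, Z. Ren and S. Wang. Time-uniform log-Sobolev inequalities and applications to propagation of chaos. arXiv:2401.07966, 2024.

\bibitem{MM} A. Mustafi and S. Mukherjee. On the stability of spherical Hellinger--Kantorovich flows and their implications for differential privacy. arXiv:2605.23879, 2026.

\end{thebibliography}

\end{document}
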